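# THE LOWER BOUND OF THE GAUSSIAN RESTRICTED ISOMETRY CONSTANT FAILS WITH PROBABILITY exp(−Θ(nN))

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed sensing relies on matrices that nearly preserve the length of sparse vectors. Li, Yan and Gu gave a lower bound for the restricted isometry property (RIP) constants of an $n\times N$ Gaussian matrix, with failure probability at most $e^{-\Omega(n)}$ at fixed accuracy. We raise the threshold to the true value of each constant and show that the failure probability is then $e^{-\Theta(nN)}$. Neither the threshold nor the order of the exponent can be improved. The result holds whenever the constants are bounded and the sparsity $k$ exceeds a constant multiple of $\log N$, including when $k$, $n$ and $N$ are proportional. For $\log N\ll k\ll N$ we also find the exact exponent for the upper RIP constant.

**Index Terms**— Compressed sensing, restricted isometry property, Gaussian random matrix, lower bound, large deviations

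## 1. INTRODUCTION

A sparse signal can be recovered from few linear measurements when the sensing matrix has the RIP [1]. The RIP constant $\delta_k$ of $\Phi\in\mathbb R^{n\times N}$ is the least number such that

$$1-\delta_k\le\|\Phi v\|\le1+\delta_k\qquad\forall v\in S_k,$$

where $S_k$ is the set of unit vectors with at most $k$ nonzero entries.

A lower bound on $\delta_k$ limits what a sensing design can achieve, and its failure probability determines how many designs it rules out. The bound of Li, Yan and Gu [2] has failure probability at most $6e^{-n\varepsilon^2/2}$. This is the rate given by Gaussian concentration, and it does not improve with the number of columns. It leaves open, for example, whether careful selection of columns from a large Gaussian pool gives a better matrix.

In this work we show that the correct exponent is larger by a factor of order $N$, even immediately below the true value of the constant. The main step is an exchange lemma. It says that an adversary who sees a Gaussian matrix before perturbing it is essentially no stronger than a blind adversary whose budget is larger by a constant factor.

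Section 2 gives the background and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 evaluates the formulas, and Section 7 concludes.

## 2. BACKGROUND

### 2.1. The Restricted Isometry Property

Throughout, $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put

$$s^k_{\max}=\max_{v\in S_k}\|\Phi v\|,\quad s^k_{\min}=\min_{v\in S_k}\|\Phi v\|,\quad \delta_k^+=s^k_{\max}-1,\quad \delta_k^-=1-s^k_{\min},$$

so that $\delta_k=\max\{\delta_k^+,\delta_k^-\}$. Let

$$\psi(s)=s^2-1-2\log s.$$

For $x\ge0$, let $s_-\le1\le s_+$ be the solutions of $\psi(s)=x^2$.

### 2.2. Previous Results of Gaussian RIP

**Theorem 1** (Theorem 4 in [2]). *Let $g\sim\mathcal N(0,1)$, choose $t$ with $\mathbb P(g^2>t)=\frac{k-1}{N-1}$, and put $x_0^2=\frac kn\mathbb E[g^2\mid g^2>t]$. With probability at least $1-6e^{-n\varepsilon^2/2}$,*

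$$\delta_k^\pm\ge\frac{x_0}2\pm\Big(\sqrt{1+x_0^2/4}-1\Big)-O\big(\varepsilon+n^{-1/2}\big).$$

Later work concerns the typical value of the constants. Cai, Jiang and Li [3] determined it for fixed or slowly growing $k$. For fixed $k$ and $2k\log N/n\to x^2>0$, Dong, Jiang, Pham and Yao [4] proved $s^k_{\max}\to s_+$ in probability. Upper bounds in the proportional regime appear in [5].

Quadratic exponents are known in two related settings. One is the largest Wishart eigenvalue, which is the case $k=N$ and has an explicit density [6]. The other is the ground state of spherical spin glasses, treated by Huang and Sellke [7]. We borrow from [7] and from Subag [8] the principle that many well-spread near-optimizers force a very thin tail. Our way of producing them in the proportional regime is different and needs no formula for the optimum.

### 2.3. Gaussian Tools

We use the following standard facts.

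- **(G1)** If $\mathbb P(\Phi\in\mathcal G)\ge\frac12$, then $\Phi$ is at Frobenius distance at least $r\sqrt N$ from $\mathcal G$ with probability at most $e^{-r^2nN/2}$.
- **(G2)** $\mathbb P(|\delta_k^\pm-\mathbb E\delta_k^\pm|>\varepsilon)\le2e^{-n\varepsilon^2/2}$.
- **(G3)** The singular values of $d$ fixed columns of $\Phi$ are within $\sqrt{d/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$.
- **(G4)** The upper tail of $\sqrt{\chi_d^2/d}$ at $s>1$, and its lower tail at $s<1$, are at most $e^{-d\psi(s)/2}$. The exponent is exact as $d\to\infty$.
- **(G5)** If $\mathcal G=-\mathcal G$, then $\mathbb P(\Phi+\Theta\in\mathcal G)\ge e^{-n\|\Theta\|_F^2/2}\,\mathbb P(\Phi\in\mathcal G)$.

Let $\mathrm{Sym}_D$ be the space of symmetric $D\times D$ matrices with the Frobenius inner product. We write $\mathrm{tr}$ for the trace of a matrix and $\mathrm{Tr}$ for the trace of an operator on $\mathrm{Sym}_D$.

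**Theorem 2** (Bandeira, Boedihardjo and van Handel [9]). *Let $X\in\mathrm{Sym}_D$ be centered Gaussian, with $\|\mathbb EX^2\|\le\sigma^2$ and covariance operator at most $\nu^2\,\mathrm{Id}$. Then, for a universal constant $C$,*

$$\mathbb E\|X\|\le2\sigma+C\sqrt{\sigma\nu}\,(\log D)^{3/4}.$$

## 3. MAIN RESULTS

**Theorem 3.** *For every $\varepsilon\in(0,\frac12]$ and $b>0$ there are $c,C>0$ with the following property. Suppose that $n\le N$, $C\log N\le k\le N$ and $k\log(eN/k)\le bn$. Then the probability $P_{\rm fail}$ that at least one of the inequalities*

$$\delta_k^+\ge\mathbb E\delta_k^+-\varepsilon,\qquad\delta_k^-\ge\mathbb E\delta_k^--\varepsilon\tag{1}$$

*fails satisfies*

$$\tfrac14\,8^{-nN}\le P_{\rm fail}\le4e^{-cnN}.$$

*Proof.* See Section 4. □

**Remark 1.** By (G2), no lower bound that holds with high probability can exceed $\mathbb E\delta_k^\pm+O(n^{-1/2})$. So the threshold in (1) is optimal. Every valid lower bound, including that of Theorem 1, therefore inherits the failure probability $4e^{-cnN}$ at fixed accuracy. The hypothesis involving $b$ says that the RIP constants are bounded.

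Some lower bound on $k$ is necessary. For $k=1$ and $\log N\asymp n$, the mean of $\delta_1^+$ stays bounded away from zero, but $\mathbb P(\delta_1^+\le0)\ge2^{-N}$.

The second result concerns the regime

$$k/N\to0,\qquad k/\log N\to\infty,\qquad 2k\log(N/k)/n\to x^2\in(0,\infty).\tag{2}$$

**Theorem 4.** *Under (2), $s^k_{\max}\to s_+$ and $s^k_{\min}\to s_-$ in probability. Moreover, for every $y\in(0,s_+)$,*

$$\lim\frac1{nN}\log\mathbb P\big(s^k_{\max}\le y\big)=-\frac12\,\psi\Big(\frac y{s_+}\Big).$$

*Proof.* See Section 5. □

**Remark 2.** This exponent is the cost of shrinking the whole matrix by the factor $y/s_+$. Under (2) we have $x_0\to x$, and the singular value thresholds in Theorem 1 tend to the solutions of $(s-1/s)^2=x^2$. These lie strictly inside $(s_-,s_+)$, because $(s-1/s)^2=\psi(s)+\psi(1/s)$.

**Remark 3.** Theorem 3 also constrains non-Gaussian designs. By a union bound, every choice of $N$ columns from a pool of $e^{cn/2}$ Gaussian columns satisfies (1), except with probability $4e^{-cnN/2}$. By data processing, any random matrix with relative entropy $o(nN)$ with respect to $\Phi$ satisfies (1) with probability $1-o(1)$. In both statements the means in (1) are the Gaussian ones.

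## 4. PROOF OF THEOREM 3

### 4.1. Reduction to Two Regimes

Put $\varrho=\|\Phi\|_F/\sqrt N$ and $\zeta=s^k_{\max}/\varrho$. Since $\zeta$ depends only on the direction of $\Phi$, it is independent of $\varrho$. Considering single columns gives $s^k_{\min}\le\varrho\le s^k_{\max}$.

By scaling, $\mathbb P(\varrho\le\frac18)\ge8^{-nN}\mathbb P(\varrho\le1)\ge\frac128^{-nN}$. Also $\mathbb P(\zeta\le2\mathbb E\zeta)\ge\frac12$. On both events, $s^k_{\max}\le\mathbb Es^k_{\max}/(4\mathbb E\varrho)$. Since $\mathbb Es^k_{\max}\ge\mathbb E\varrho\ge\sqrt{2/\pi}$, this is less than $\mathbb Es^k_{\max}-\frac12$. This proves the lower bound on $P_{\rm fail}$.

The upper bound rests on two propositions.

**Proposition 1.** *For $\alpha,\varepsilon>0$ there is $c>0$ such that, for either sign, $\mathbb P(\delta_k^\pm<\mathbb E\delta_k^\pm-\varepsilon)\le2e^{-cnN}$ whenever $\alpha N\le n\le N$ and $1\le k\le N$.*

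**Proposition 2.** *Assume (2), and fix $s\in(s_-,s_+)$ and $\varepsilon>0$. There is $c>0$ such that for large $N$, with probability at least $1-e^{-cnN}$, some $v\in S_k$ satisfies $|\|\Phi v\|-s|\le\varepsilon$.*

We also need the usual union bound. Suppose $k/N\to0$ and $2k\log(N/k)/n\to x^2\ge0$. For fixed small $r$, take an $r$-net of the sphere on each support. The total size is at most $\binom Nk(3/r)^k=e^{nx^2/2+o(n)}$. By (G4), with probability tending to one, all images of net points have norm in $[s_--r,s_++r]$. In that case $s^k_{\max}\le(s_++r)/(1-r)$ and $s^k_{\min}\ge s_--r-rs^k_{\max}$. With (G2), this gives

$$\limsup\mathbb Es^k_{\max}\le s_+,\qquad\liminf\mathbb Es^k_{\min}\ge s_-.\tag{3}$$

Suppose the upper bound in Theorem 3 were false. Then there would be admissible triples with $N\to\infty$, $k/\log N\to\infty$ and $P_{\rm fail}\ge e^{-o(nN)}$. Proposition 1 forces $n/N\to0$, and hence $k/N\to0$. Along a subsequence, $2k\log(N/k)/n\to x^2<\infty$.

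If $x>0$, we contradict (3) and Proposition 2, applied with $s$ close to $s_\pm$. If $x=0$, then by (3) a failure of (1) eventually implies $|\varrho-1|>\varepsilon/2$. This has probability $e^{-\Omega(nN)}$ by (G4), again a contradiction.

### 4.2. Proof of Proposition 1

For $f:\mathrm{Sym}_D\to\mathbb R$ and $K>0$, define

$$\mathcal R_Kf(B)=\inf_{\Delta\succeq0}\Big\{f(B-\Delta)+\frac KD\,\mathrm{tr}\,\Delta\Big\}\in[-\infty,\infty).$$

**Lemma 1** (Exchange). *For $a\ge1$ and $\eta>0$ there are $\Lambda,D_0$ such that the following holds for $D\ge D_0$. Let $|V|\le e^{aD}$. Let $(h_v,z_v)_{v\in V}$ be random, with $h_v\in\mathbb R$ integrable, $z_v\in\mathbb R^D$ and $\|z_v\|\le a$. Let $G\in\mathrm{Sym}_D$ be an independent centered Gaussian matrix with covariance $\mathcal C\preceq(a^2/D)\,\mathrm{Id}$. Put*

$$f(B)=\mathbb E\max_{v\in V}\,(h_v+z_v^{\rm T}Bz_v),\qquad\bar f(B)=\mathbb Ef(B+G).$$

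*Then, for every $K>0$,*

$$\mathbb E\,\mathcal R_{\Lambda K}f(G)\ge\mathcal R_K\bar f(0)-\eta.$$

On the left, $\Delta$ may depend on $G$, while on the right it may not. We prove the lemma in Section 4.3.

Fix a sign. By decreasing $c$, we may assume that $N$ is large. Put $\mathcal M=\max_{v\in S_k}(\pm\|\Phi v\|^2)$ and

$$\mathcal M_K=\inf_{\Delta\succeq0}\Big\{\max_{v\in S_k}\big(\pm\|\Phi v\|^2-v^{\rm T}\Delta v\big)+\frac KN\,\mathrm{tr}\,\Delta\Big\}\le\mathcal M.$$

We claim that for each $\eta\in(0,1)$ there is $K=K(\alpha,\eta)$ such that, for large $N$ and all $k$,

$$\mathbb E(\mathcal M-\mathcal M_K)\le\eta.\tag{4}$$

It suffices to prove this with $O_\alpha(\eta)$ on the right.

**Step 1: discretization and decoupling.** Take the nonzero $k$-sparse points of $(\eta/\sqrt N)\mathbb Z^N$ in the unit ball, and let $V$ consist of their normalizations. This set is invariant under signed permutations and has at most $(C/\eta)^N$ elements. Rounding toward zero shows that it is a $2\eta$-net of $S_k$. Restricting to $V$ therefore changes $\mathbb E\mathcal M$ by at most $4\eta\,\mathbb E\|\Phi\|^2=O_\alpha(\eta)$.

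Split the columns into $L$ blocks of size at most $2N/L$. Let $\Phi_\ell$ agree with $\Phi$ on block $\ell$ and vanish elsewhere. Set

$$\tilde\Phi_\ell=\Phi_\ell\mathbf 1\{\|\Phi_\ell\|\le2\},\qquad y_\ell=\tilde\Phi_\ell v,\qquad H(v)=\pm2\sum_{i<j}\langle y_i,y_j\rangle.$$

Choose $L=L(\alpha,\eta)$ large. By (G3), each block is nearly an isometry on its coordinates, and truncation occurs with exponentially small probability. Hence

$$\mathbb E\max_{v\in V}\big|H(v)\mp(\|\Phi v\|^2-1)\big|\le\eta.\tag{5}$$

**Step 2: revealing the blocks.** Let $D=N+Ln$. For $0\le\ell\le L$, define

$$z_\ell(v)=(v,0,\dots,0,y_{\ell+1},\dots,y_L)\in\mathbb R^D.$$

These vectors satisfy $\|z_\ell\|^2\le5$. Put

$$M_\ell(K)=\mathbb E\inf_{\Delta\succeq0}\Big\{\mathbb E\Big[\max_{v\in V}\big(H-z_\ell^{\rm T}\Delta z_\ell\big)\,\Big|\,\Phi_1,\dots,\Phi_\ell\Big]+\frac KD\,\mathrm{tr}\,\Delta\Big\}.$$

Condition on $\Phi_1,\dots,\Phi_{\ell-1}$. Then $\sum_{j\ne\ell}y_j=T_\ell z_\ell$ for a fixed linear map with $\|T_\ell\|\le3L$, and

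$$H(v)=h_v\pm2\langle\tilde\Phi_\ell v,T_\ell z_\ell\rangle.$$

Here $h_v$ and $z_\ell$ are independent of $\Phi_\ell$. Replacing $\tilde\Phi_\ell$ by $\Phi_\ell$ changes $H$, uniformly in $v$, by an amount with mean $o(1)$. The last term then becomes $z_\ell^{\rm T}Gz_\ell$, where $G$ is centered Gaussian with covariance at most $(36L^2/n)\,\mathrm{Id}$. So Lemma 1 applies, with $a$ depending only on $\alpha$ and $\eta$, and with error $\eta/L$.

Moreover, $z_\ell=Pz_{\ell-1}$ for a coordinate projection $P$, and $\mathrm{tr}(P\Delta P)\le\mathrm{tr}\,\Delta$. Therefore

$$M_\ell(\Lambda K)\ge M_{\ell-1}(K)-\eta/L-o(1).\tag{6}$$

**Step 3: symmetry.** Let $v^*$ be chosen uniformly among the maximizers of $\pm\|\Phi v\|^2$ on $V$. Invariance under signed permutations gives $\mathbb Ev^*v^{*\rm T}=I/N$. Multiplying $\Phi$ on the left by an orthogonal matrix changes neither the maximizers nor the truncations. Thus each $y_j(v^*)$ is rotation invariant, with second moment matrix at most $4I/n$. By Cauchy–Schwarz,

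$$\mathbb Ez_0(v^*)z_0(v^*)^{\rm T}\preceq\frac{4(L+1)}nI\preceq\frac{K_0}DI,\qquad K_0=\frac{4(L+1)^2}\alpha.$$

Hence $M_0(K_0)\ge\mathbb EH(v^*)$. Now iterate (6), use $z_L=(v,0)$, and apply (5) at both ends. This proves (4) with $K=\Lambda^LK_0$.

**Step 4: isoperimetry.** Let $\mathcal G$ be the set of matrices with $\mathcal M-\mathcal M_K\le4\eta$ and $\delta_k^\pm\ge\mathbb E\delta_k^\pm-\eta$. By (4), Markov's inequality and (G2), it has probability at least $\frac12$.

Take $\Phi\in\mathcal G$ and $\|\Theta\|_F^2\le\eta N/K$. The choice $\Delta=\Theta^{\rm T}\Theta$ produces $v\in S_k$ with

$$(\mathcal M\mp\|\Phi v\|^2)+\|\Theta v\|^2\le5\eta.$$

Both terms are nonnegative, so $\delta_k^\pm(\Phi+\Theta)\ge\mathbb E\delta_k^\pm-\eta-2\sqrt{5\eta}$. Choose $\eta$ with $\eta+2\sqrt{5\eta}\le\varepsilon$. By (G1), the failure probability is at most $e^{-\eta nN/(2K)}$. □

### 4.3. Proof of Lemma 1

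After rescaling $z_v,G,h_v,K$ and $\eta$, we may assume $\|z_v\|\le1$ and $\mathcal C\preceq\mathrm{Id}/D$. It suffices to obtain an error of $8\eta$ for $\eta<1$. We may also assume that $m_0=\mathcal R_K\bar f(0)$ is finite. Set

$$\beta=a/\eta,\qquad\tau=\eta^5/(10\beta^2),\qquad\kappa=\beta/\tau.$$

**Step 1: smoothing.** Let $W\in\mathrm{Sym}_D$ be an independent centered Gaussian matrix with covariance $\mathrm{Id}/D$. For large $D$, $\mathbb E\|W\|\le2$. Define

$$F(B)=\frac1{\beta D}\log\sum_{v\in V}e^{\beta D(h_v+z_v^{\rm T}Bz_v)},\qquad u(t,B)=\mathbb EF\big(B+\sqrt{1-t}\,G+\eta W\big).$$

The function $u$ is smooth, and it is convex in $B$. It satisfies $u(0,\cdot)\ge\bar f$ and $u(1,\cdot)\le f+3\eta$.

The gradient of $F$ is the mean of $z_vz_v^{\rm T}$ under the softmax weights. Its Hessian is $\beta D$ times the corresponding covariance operator. So $\Sigma=\nabla u$ and $\chi=\nabla^2u$ satisfy

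$$\Sigma\succeq0,\quad\mathrm{tr}\,\Sigma\le1,\quad\mathrm{Tr}\,\chi\le\beta D,\quad\partial_tu=-\tfrac12\mathrm{Tr}(\mathcal C\chi).\tag{7}$$

**Step 2: a Hessian estimate.** We claim that for every operator $0\preceq\mathcal N\preceq\mathrm{Id}$ on $\mathrm{Sym}_D$ there is an orthogonal projection $Q$ on $\mathbb R^D$ with

$$\mathrm{rank}\,Q\le\frac{\mathrm{Tr}\,\mathcal N}{\eta^4D},\qquad\frac1{2D}\mathrm{Tr}(\mathcal N\chi)\le3\eta+2\beta\,\mathrm{tr}(Q\Sigma).\tag{8}$$

Let $Y=\mathcal N^{1/2}W$, and let $Q$ project onto the eigenvectors of $\mathbb EY^2$ with eigenvalue above $\eta^4$. The rank bound follows from $\mathrm{tr}\,\mathbb EY^2=\mathrm{Tr}\,\mathcal N/D$.

Put $P=I-Q$, $\mathcal P(B)=PBP$ and $\mathcal N_1=\mathcal P\mathcal N\mathcal P$. Then

$$\mathcal N\preceq2\mathcal N_1+2(\mathrm{Id}-\mathcal P).$$

For $\|z\|\le1$ we have $\|(\mathrm{Id}-\mathcal P)zz^{\rm T}\|_F^2=\|z\|^4-\|Pz\|^4\le2\|Qz\|^2$. Hence

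$$\mathrm{Tr}((\mathrm{Id}-\mathcal P)\chi)\le2\beta D\,\mathrm{tr}(Q\Sigma).$$

Next let $X=\mathcal N_1W$. Its covariance $\mathcal N_1^2/D$ is at most $\mathcal N_1/D$, which is the covariance of $PYP$. Therefore

$$\mathbb EX^2\preceq\mathbb E(PYP)^2\preceq P(\mathbb EY^2)P\preceq\eta^4I.$$

Theorem 2, with $\sigma=\eta^2$ and $\nu=D^{-1/2}$, gives $\mathbb E\|X\|\le3\eta^2$ for $D\ge D_0$. Gaussian integration by parts in $W$ now yields

$$\frac\eta D\mathrm{Tr}(\mathcal N_1\chi)=\mathbb E\langle X,\nabla F\rangle\le\mathbb E\|X\|\le3\eta^2.$$

The last two trace bounds prove (8).

**Step 3: a penalty that grows with time.** Let $\phi(r)=\sqrt{1+r^2}-1$ and $K_t=(2K/\eta)e^{\kappa t}$. Define

$$\Pi_t(\Delta)=\frac{K_t}D\,\mathrm{tr}\,\phi(\Delta),\qquad U(t,B)=\inf_{\Delta\in\mathrm{Sym}_D}\{u(t,B-\Delta)+\Pi_t(\Delta)\}.$$

We have $\phi(r)\ge\eta(r-\eta)_+$ and $\Delta\preceq(\Delta-\eta I)_++\eta I$. Since $\bar f$ is monotone and $1$-Lipschitz in operator norm, it follows that

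$$u(0,-\Delta)\ge m_0-\eta-\tfrac12\Pi_0(\Delta).\tag{9}$$

Also $\phi(r)\le r$ for $r\ge0$. Therefore

$$U(0,0)\ge m_0-\eta,\qquad U(1,B)\le\mathcal R_{K_1}f(B)+3\eta.\tag{10}$$

Since $|u(t,B-\Delta)-u(0,-\Delta)|\le\|B\|+\mathbb E\|G\|$, inequality (9) shows that the objective defining $U$ is coercive. It also shows that $\Pi_t$ at a minimizer grows at most linearly in $\|B\|$.

Let $r_i$ be the eigenvalues of $\Delta$. By the Daleckii–Krein formula, the eigenvalues of $\mathcal J=\nabla^2\Pi_t(\Delta)$ are

$$\frac{K_t}D\cdot\frac{\phi'(r_i)-\phi'(r_j)}{r_i-r_j}>0\qquad(i\le j),$$

where the quotient means $\phi''(r_i)$ if $r_i=r_j$. So the minimizer $\Delta$ is unique, and it is smooth in $(t,B)$ by the implicit function theorem.

From now on, $\Sigma$ and $\chi$ are evaluated at $(t,B-\Delta)$. Stationarity gives

$$\Sigma=\frac{K_t}D\phi'(\Delta),\tag{11}$$

and in particular $\Delta\succeq0$. Differentiation gives

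$$\nabla U=\Sigma,\qquad\nabla^2U=\chi-\chi(\chi+\mathcal J)^{-1}\chi,\qquad\partial_tU=\partial_tu+\kappa\Pi_t(\Delta).$$

Put $\mathcal N=\chi^{1/2}(\chi+\mathcal J)^{-1}\chi^{1/2}$, so that $0\preceq\mathcal N\preceq\mathrm{Id}$. By (7) and $\mathcal C\preceq\mathrm{Id}/D$,

$$\partial_tU+\tfrac12\mathrm{Tr}(\mathcal C\nabla^2U)\ge\kappa\Pi_t(\Delta)-\frac1{2D}\mathrm{Tr}(\mathcal N\chi).\tag{12}$$

**Step 4: bounding the loss.** By (11) and $\mathrm{tr}\,\Sigma\le1$, at most $2D/K_t$ of the $r_i$ exceed $1$. Since $\phi''\ge\frac13$ on $[0,1]$, at most $2D^2/K_t$ eigenvalues of $\mathcal J$ lie below $K_t/(3D)$.

Raise these eigenvalues to $K_t/(3D)$, and let $\mathcal N'$ be the resulting version of $\mathcal N$. Then $\mathrm{Tr}\,\mathcal N'\le3\beta D^2/K_t$ by (7). The difference $\mathcal N-\mathcal N'$ is at most $\mathrm{Id}$ and has rank at most $2D^2/K_t$. Hence

$$\mathrm{Tr}\,\mathcal N\le5\beta D^2/K_t.$$

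Take $Q$ from (8). The inequality $\phi'^2\le2\phi$ implies $\phi'\le\tau+\phi/(2\tau)$. So (11) gives

$$\mathrm{tr}(Q\Sigma)\le\frac{\tau K_t}D\,\mathrm{rank}\,Q+\frac{\Pi_t(\Delta)}{2\tau}\le\frac{5\beta\tau}{\eta^4}+\frac{\Pi_t(\Delta)}{2\tau}.$$

By (8) and the choice of $\tau$ and $\kappa$, the right side of (12) is at least $-4\eta$.

Both $\nabla U$ and $\nabla^2U$ are bounded, and $\partial_tU$ grows at most linearly. We may therefore differentiate under the expectation and obtain $\frac d{dt}\mathbb EU(t,\sqrt t\,G)\ge-4\eta$. With (10), this gives

$$\mathbb E\,\mathcal R_{K_1}f(G)\ge m_0-8\eta.$$

The lemma follows with $\Lambda=2e^\kappa/\eta$. □

### 4.4. Proof of Proposition 2

We use a conditioned second moment of a spiked likelihood ratio, a method familiar from sparse PCA [10, 11].

Let $m=\lfloor N/k\rfloor$. After discarding $o(N)$ columns, we may assume $N=km$. By (2),

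$$m\to\infty,\quad n\sim\frac{2k\log m}{x^2},\quad k=o(n),\quad n=o(k^2),\quad\log N=o(n).$$

Split the coordinates into $k$ groups of size $m$. Let $v$ have one entry $\pm k^{-1/2}$ in each group, with independent uniform positions and signs. Then $\mathbb E_vvv^{\rm T}=I/N$.

Put $\theta=s^2-1$ and

$$L_v=s^{-n}\exp\Big(\frac{n\theta}{2s^2}\|\Phi v\|^2\Big).$$

This is the likelihood ratio under which the rows of $\sqrt n\,\Phi$ have covariance $I+\theta vv^{\rm T}$. Fix a small $\eta>0$. Let $\mathcal E_v$ be the event that $\Phi^{\rm T}\Phi-I-\theta vv^{\rm T}$, restricted to the support of $v$, has norm at most $\eta$. Set $\ell_v=L_v\mathbf 1_{\mathcal E_v}$. By (G3), $\mathbb E\ell_v=1-O(e^{-cn})$.

For a deterministic set $\mathcal F$ of values of $v$, define

$$Z=\mathbb E_v[\mathbf 1_{\mathcal F}\,\ell_v],\qquad\Xi=\mathbb E_v[\mathbf 1_{\mathcal F}(\ell_v-1)vv^{\rm T}].$$

Also put $\Gamma=\mathbb E_v[\ell_v\,\Phi vv^{\rm T}]$.

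**Lemma 2.** *For sufficiently small $\eta$, uniformly in $\mathcal F$,*

$$\mathbb E(Z-\mathbb P_v(\mathcal F))^2=o(1),\quad\mathbb E\|\Xi\|_F^2=o(1/N),\quad\mathbb E\|\Xi-\mathrm{diag}\,\Xi\|_F^2=O(n/N^2).$$

*Moreover, $\mathbb E\|N\Gamma-s^2\Phi\|_F^2\le C\eta N$ for large $N$, with $C$ independent of $\eta$.*

We prove the lemma in Section 4.5.

**Step 1: matrices of controlled size.** Let $\|\Theta\|_\diamond$ be the larger of $\sqrt{n/N}\,\|\Theta\|$ and the maximal column norm of $\Theta$. By (G3) and $\log N=o(n)$, we have $\mathbb P(\|\Phi\|_\diamond\le2)\to1$.

Fix $\mathcal F$ with $\mathbb P_v(\mathcal F)\ge\frac12$. By Lemma 2, with probability at least $\frac12$,

$$\|\Phi\|_\diamond\le2,\quad Z\ge\tfrac14,\quad\|\Xi\|_F\le N^{-1/2},\quad\|\Xi-\mathrm{diag}\,\Xi\|_F\le C\sqrt n/N.$$

On this event, every $\Theta$ satisfies

$$\mathbb E_v[\mathbf 1_{\mathcal F}\ell_v\|\Theta v\|^2]\le\frac{\|\Theta\|_F^2}N+\langle\Theta^{\rm T}\Theta,\Xi\rangle\le C'\|\Theta\|_\diamond\frac{\|\Theta\|_F}{\sqrt N}.$$

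Here the diagonal part uses $\|\mathrm{diag}(\Theta^{\rm T}\Theta)\|_F\le\|\Theta\|_\diamond\|\Theta\|_F$. The off-diagonal part uses $\|\Theta^{\rm T}\Theta\|_F\le\|\Theta\|\,\|\Theta\|_F$.

Choose $r=r(\eta)\in(0,1)$ small. If $\|\Theta\|_\diamond\le6$ and $\|\Theta\|_F\le r\sqrt N$, then some $v\in\mathcal F$ has $\ell_v>0$ and $\|\Theta v\|^2\le\eta$. For this vector, $|\|(\Phi+\Theta)v\|-s|\le2\sqrt\eta$. Thus (G1) gives

$$\mathbb P\big(\|\Phi\|_\diamond\le4,\ \ |\|\Phi v\|-s|>2\sqrt\eta\ \ \forall v\in\mathcal F\big)\le e^{-r^2nN/2}.\tag{13}$$

**Step 2: removing the size restriction.** Let $\mathcal B$ be the failure event in Proposition 2. Write $\Phi=\sqrt{1-\eta^2}\,\Phi'+\eta\Phi''$, where $\Phi'$ and $\Phi''$ are independent and have the law of $\Phi$.

Except with probability $e^{-nN/2}$, we have $\|\Phi''\|_F^2\le4N$. In that case $\mathcal F=\{v:\|\Phi''v\|^2\le8\}$ has $\mathbb P_v(\mathcal F)\ge\frac12$. Apply (13) to $\Phi'$, conditionally on $\Phi''$. If $\eta$ is small in terms of $\varepsilon$, we obtain

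$$\mathbb P(\mathcal B,\ \|\Phi'\|_\diamond\le4)\le2e^{-r^2nN/2}.$$

By (G1), except with probability $e^{-\eta^2r^2nN/8}$, we can write $\Phi=\Phi_0+\Theta$ with $\|\Phi_0\|_\diamond\le2$ and $\|\Theta\|_F\le\eta r\sqrt N/2$. Given $\Phi$, the matrix $\Phi'$ is $\sqrt{1-\eta^2}\,\Phi$ plus $\eta$ times an independent copy. When the decomposition exists, (G5) therefore gives

$$\mathbb P(\|\Phi'\|_\diamond\le4\mid\Phi)\ge\tfrac12e^{-r^2nN/8}.$$

Hence $\mathbb P(\mathcal B)\le4e^{-3r^2nN/8}+e^{-\eta^2r^2nN/8}$. □

### 4.5. Proof of Lemma 2

Let $v'$ be an independent copy of $v$. Let $R=\langle v,v'\rangle$, and let $j=qk$ be the size of the common support. Note that $|R|\le q$. Fix a sufficiently small $q_0\in(0,\eta)$.

**Large overlaps.** Condition on the common columns. Then $\ell_v$ and $\ell_{v'}$ are independent. If $e$ is the normalized restriction of $v'$ to the common support, the conditional mean of $L_{v'}$ is

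$$(1+\theta q)^{-n/2}\exp\Big(\frac{n\theta q}{2(1+\theta q)}\|\Phi e\|^2\Big).$$

The event $\mathcal E_{v'}$ requires $|\|\Phi e\|^2-1-\theta q|\le\eta$. By convexity, $\theta q-\log(1+\theta q)\le q\psi(s)$. Since $\psi(s)<x^2$, for small $\eta$ there is $\gamma>0$ such that

$$\mathbb E\ell_v\ell_{v'}\le e^{nq(\psi(s)+C\eta)/2}\le m^{(1-\gamma)j}.$$

A given value of $j$ has probability at most $2^km^{-j}$. So the pairs with $q>q_0$ have total probability $O(e^{-cn})$, and they contribute $O(e^{-cn})$ to the second moment.

**Small overlaps.** Let $q\le q_0$. A Gaussian integral gives

$$\mathbb EL_vL_{v'}=\omega:=(1-\theta^2R^2)^{-n/2}.$$

Under the density $L_vL_{v'}/\omega$, the rows of $\sqrt n\,\Phi$ have variance $s^2/(1\mp\theta R)$ along $v\pm v'$, and variance $1$ in orthogonal directions. On the support of $v$, their covariance is $I+\theta vv^{\rm T}+O(q_0)$, and likewise for $v'$. By (G3), $\mathcal E_v\cap\mathcal E_{v'}$ has probability $1-O(e^{-cn})$ under this density. Consequently,

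$$\begin{aligned}\mathbb E\ell_v\ell_{v'}&=\omega\,(1+O(e^{-cn})),\\ \mathbb E\big[\ell_v\ell_{v'}\langle\Phi v,\Phi v'\rangle\big]&=\omega\Big(\frac{s^4R}{1-\theta^2R^2}+O(e^{-cn})\Big).\end{aligned}\tag{14}$$

**Averaging over pairs.** Put $\bar\omega=(\omega-1)\mathbf 1\{q\le q_0\}$. We claim that

$$\mathbb E\bar\omega=o(1),\qquad\mathbb ER^2\bar\omega=o(1/N),\qquad\mathbb E|R^2-j/k^2|\,\bar\omega=O(n/N^2).\tag{15}$$

Let $d=\theta^2+1$ and $w=e^{dnR^2}\mathbf 1\{q\le q_0\}$, so that $\bar\omega\le dnR^2w$. Write $kR=Y=\sum_{i\le k}\xi_i$, where the $\xi_i$ are independent, equal $\pm1$ with probability $1/(2m)$ each, and otherwise vanish. Then $j=\sum\xi_i^2$. Put

$$\mu=k/m=k^2/N,\qquad\Upsilon=Y^2-j=\sum_{i\ne i'}\xi_i\xi_{i'}.$$

For $g\sim\mathcal N(0,1)$ and $t=\sqrt{2dn}\,g/k$, completing the square shows that, for large $n$,

$$w\le2\,\mathbb E_g\big[e^{tY}\mathbf 1\{|g|\le2q_0\sqrt{2dn}\}\big].$$

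On this range $|t|\le|g|$, and $|t|\le\frac12\log m$ if $q_0$ is small. Hence $\mu t^2e^{|t|}\le(2dn\sqrt m/N)g^2=o(1)g^2$, and

$$\mathbb E_\xi e^{tY}\le e^{\mu(\cosh t-1)}\le e^{g^2/4}.$$

Under the tilt $e^{tY}$ the $\xi_i$ remain i.i.d., and

$$k\,\mathbb E_t\xi_1^2+(k\,\mathbb E_t\xi_1)^2\le\nu:=\mu(1+g^2)e^{|g|}.$$

Expanding the sums shows that the tilted means of $Y^2$ and $j$ are at most $\nu$. Those of $\Upsilon^2$ and $j(j-1)$ are at most $2\nu^2$. Integration over $g$ gives

$$\mathbb Ew(Y^2+j)=O(\mu),\qquad\mathbb Ew(\Upsilon^2+j(j-1))=O(\mu^2).$$

Now $Y^4\le2\Upsilon^2+2j^2$. Since $\Upsilon=0$ for $j\le1$, we also have $|\Upsilon|Y^2\le2\Upsilon^2+j(j-1)$. The three quantities in (15) are therefore

$$O(n/N),\qquad O\big(n/(k^2N)+n/N^2\big),\qquad O(n/N^2).$$

This proves (15).

**Conclusion.** The inner product of $vv^{\rm T}$ and $v'v'^{\rm T}$ is $R^2$. That of their off-diagonal parts is $R^2-j/k^2$. By the estimates above, $\mathbb E(\ell_v-1)(\ell_{v'}-1)$ equals $\bar\omega$ up to an error with mean absolute value $O(e^{-cn})=o(N^{-2})$. So (15) gives the first three assertions.

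On $\mathcal E_v\cap\mathcal E_{v'}$ the product $\langle\Phi v,\Phi v'\rangle$ is bounded, so large overlaps are negligible for $\Gamma$ as well. By (14), (15) and $\mathbb ER^2=1/N$,

$$\mathbb E\|\Gamma\|_F^2\le(s^4+C\eta)/N.$$

Also $\mathbb E\langle\Gamma,\Phi\rangle=\mathbb E\ell_v\|\Phi v\|^2\ge s^2-2\eta$ and $\mathbb E\|\Phi\|_F^2=N$. Expanding $\|N\Gamma-s^2\Phi\|_F^2$ gives the last assertion. □

## 5. PROOF OF THEOREM 4

The limits in probability follow from (3), (G2) and Proposition 2. In particular, $\zeta\to s_+$. Put $\sigma=y/s_+\in(0,1)$.

**Lower bound.** For $0<\sigma'<\sigma$, independence gives

$$\mathbb P(s^k_{\max}\le y)\ge\mathbb P(\varrho\le\sigma')\,\mathbb P(\zeta\le y/\sigma').$$

The second factor tends to one. Apply (G4) with $d=nN$ to the first factor, and let $\sigma'\uparrow\sigma$.

**Upper bound.** Discarding columns only decreases $s^k_{\max}$, so we again assume $N=km$. Apply Lemma 2 with $\mathcal F$ equal to the whole range of $v$. Every matrix $\Psi$ satisfies

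$$\langle\Psi,\Gamma\rangle=\mathbb E_v\big[\ell_v\langle\Psi v,\Phi v\rangle\big]\le Z\sqrt{s^2+\eta}\;s^k_{\max}(\Psi).$$

With probability at least $\frac12$, we have $|Z-1|\le\eta$, $|\varrho-1|\le\eta$ and $\|N\Gamma-s^2\Phi\|_F\le C\sqrt{\eta N}$. For every such $\Phi$ and all $\Psi\ne0$,

$$\zeta(\Psi)\ge s\cos\angle(\Psi,\Phi)-C'\sqrt\eta.$$

The directions of these matrices $\Phi$ cover at least half of $\mathbb S^{nN-1}$. By spherical isoperimetry, for $\vartheta\in(0,\pi/2)$, the directions at angle at least $\vartheta$ from all of them have measure at most $(\cos\vartheta)^{nN-1}$. Letting $N\to\infty$, then $\eta\downarrow0$, and then $s\uparrow s_+$, we obtain

$$\limsup\frac1{nN}\log\mathbb P(\zeta\le\kappa s_+)\le\log\kappa\qquad(0<\kappa\le1).\tag{16}$$

For a partition $\sigma=r_0<\dots<r_M=1$,

$$\mathbb P(\varrho\zeta\le y)\le\mathbb P(\varrho\le\sigma)+\sum_{i<M}\mathbb P(\varrho\le r_{i+1})\,\mathbb P(\zeta\le y/r_i)+\mathbb P(\zeta\le y).$$

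Apply (G4) and (16), and refine the partition. The decay rate at scale $nN$ is then at least

$$\min_{\sigma\le r\le1}\Big\{\frac{\psi(r)}2+\log\frac r\sigma\Big\}=\min_{\sigma\le r\le1}\Big\{\frac{r^2-1}2-\log\sigma\Big\}=\frac{\psi(\sigma)}2.\qquad\square$$

## 6. NUMERICAL COMPARISON

The table evaluates the limiting formulas under (2). The last column gives the number $I$ such that $\delta_k^+$ falls below the leading term of Theorem 1 with probability $e^{-(I+o(1))nN}$.

| $x$ | $\delta_k^+$, Theorem 1 | $\delta_k^+$, true | $\delta_k^-$, Theorem 1 | $\delta_k^-$, true | $I$ |
|---|---|---|---|---|---|
| 0.25 | 0.133 | 0.182 | 0.117 | 0.171 | 0.0017 |
| 0.5 | 0.281 | 0.372 | 0.219 | 0.330 | 0.0045 |
| 1 | 0.618 | 0.774 | 0.382 | 0.602 | 0.0079 |

## 7. CONCLUSION

We have shown that the best possible lower bound for the Gaussian RIP constants fails with probability $e^{-\Theta(nN)}$. For sublinear sparsity we also identified the exact exponent for $\delta_k^+$. The accuracy $\varepsilon$ is fixed throughout, and the constant $c$ produced by the exchange lemma is very small. Its true dependence on $\varepsilon$, the exact exponent for $\delta_k^-$, and the range $1\ll k\lesssim\log N$ are not settled here.
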